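# A multiplicity result for the singular values of a transfer matrix and an algorithm that computes its $\mathbf L_\infty$-norm in $O(\log m\,\log\log(1/\varepsilon))$ iterations

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Boyd–Balakrishnan algorithm for the $\mathbf L_\infty$-norm converges quadratically in the limit, but it can need of order $\log(1/\varepsilon)$ iterations to reach relative accuracy $\varepsilon$, even with four states. For any fixed integer $q\ge2$, we give an algorithm whose guaranteed error bound converges with order $q$ and which needs $O(\log m\,\log\log(1/\varepsilon))$ iterations. Here $m\ge2$ is the smaller of the numbers of inputs and outputs, and the constant depends only on $q$. The state matrix must have no imaginary eigenvalues, and arithmetic and eigenvalue computations are taken to be exact. With $n$ states, the same bound holds for the number of eigenvalue problems, each of order $O(n)$, apart from one table of singular values at $O(n)$ frequencies. A randomized version needs no table, is always correct, and meets the bounds in expectation.

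**Keywords:** Transfer matrix; multiple singular values; $\mathbf L_\infty$-norm; rational minorant; order of convergence; worst-case complexity.

## 1. Introduction

Let
$$H(s)=C(sI-A)^{-1}B+D$$
be the transfer matrix of a real linear system with $n$ states, $m$ inputs and $p$ outputs. We suppose that $H\ne0$ and that no eigenvalue of $A$ lies on the imaginary axis. Our problem is to compute
$$\|H\|_\infty=\max_\omega\sigma_1(H(\mathrm j\omega))$$
to a guaranteed relative accuracy $\varepsilon\le1/4$. Frequencies range over the compact set $\mathbf R\cup\{\infty\}$. Transposing if necessary, we take $m\le p$. If $m=1$, then $\sigma_1^2$ is rational in $\omega$ and can be maximized directly, so we take $m\ge2$.

The bisection method of Boyd, Balakrishnan and Kabamba [5] halves its error with each Hamiltonian eigenvalue problem, whatever the data. Boyd and Balakrishnan [4] and Bruinsma and Steinbuch [7] introduced a faster level-set iteration. Theorem 5.1 of [4] shows that it converges quadratically, using a regularity property of $\sigma_1$ at its maxima (see also [12]). Genin, Van Dooren and Vermaut [8] raised the local order to four by cubic interpolation. Benner and Mitchell [3] added local optimization, which saves further eigenvalue problems in practice.

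These rates are asymptotic, and the time at which they set in depends on the system. In Section 5 we show that the iterations of [4,7,8] can take of order $\log(1/\varepsilon)$ steps, like bisection. We know of no better worst-case bound for [3]. Elimination methods [2,10,13] lead instead to a polynomial whose degree grows like $mn$, and polynomial roots can be found at a cost doubly logarithmic in $1/\varepsilon$ [14]. The question is whether a uniform, doubly logarithmic bound can be had from a few eigenvalue problems of order only $O(n)$.

We show that it can. Our algorithm keeps an interval containing $\|H\|_\infty^2$. Except at restarts, each iteration raises the normalized width of the interval to a prescribed power $q$. There are only $O(\log m)$ restarts, however long the algorithm runs. Hence
$$O\big(\log m\,\log\log(1/\varepsilon)\big)\tag{1}$$
iterations suffice. The bound does not involve $n$, the poles, the shape of the peaks, or the gaps between singular values. It holds surely for a deterministic version, which uses a table of singular values at $O(n)$ frequencies. It holds in expectation for a randomized version, whose expected total cost is $O(n^3)$ times (1) when $p\le n$.

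Several ingredients are borrowed. Guessing a much shorter interval and then verifying it is Abbott's quadratic interval refinement [1], which is applied to clusters of roots in [15]. Louis and Vempala [11] use ratios of resolvent power sums, the unweighted case of (5) below, to find the largest root of a polynomial. Our deterministic weights are suggested by the majority vote algorithm [6], and the analysis of our random weights adapts that of the range finder of Halko, Martinsson and Tropp [9].

As in [4], arithmetic and eigenvalue computations are exact. In operation counts we assume $p\le n$ and charge $O(n^3)$ for an eigenvalue problem of order $O(n)$. We fix an integer $q\ge2$ and put $\nu=q-1$. Logarithms are to base two, and implied constants depend only on $q$.

## 2. Multiplicity of the singular values and rational minorants

Let $\Phi(\omega)=H(\mathrm j\omega)^*H(\mathrm j\omega)$, with eigenvalues $\lambda_1(\omega)\ge\dots\ge\lambda_m(\omega)$. Put
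$$\Lambda=\|H\|_\infty^2,\qquad d_i(\omega)=\Lambda-\lambda_i(\omega)\ge0 .$$
For $t>0$ define
$$a_i(t,\omega)=\Big(\frac{t}{t+d_i(\omega)}\Big)^{2\nu},\qquad \Psi(t)=\max_\omega\sum_{i=1}^m a_i(t,\omega),$$
and let $a_i(0,\omega)$ be the limit as $t\downarrow0$. We regard $\Psi(t)$ as the multiplicity of the peak singular value seen at resolution $t$. It is nondecreasing, and $1\le\Psi\le m$.

Let $\eta=16^{-\nu}/24$. For $T>0$ put
$$N(T)=\frac{\Psi(T)}{1+\eta},\qquad \tau(T)=\inf\{t>0\mid\Psi(t)\ge N(T)\}.$$
Between $\tau(T)$ and $T$ the multiplicity is almost constant. The next result says that, at some frequency, few of the $d_i$ lie in this range.

**Theorem 2.1.** *Let $N=N(T)$ and $\tau=\tau(T)$, and suppose $3\tau\le T$. There are a frequency $\omega_0$ and an index set $W$, with $|W|\le4^{-\nu}N/12$, such that at $\omega_0$, for every $e\in(\tau,T]$,*
$$N\le\sum_i a_i(e)\le\Psi(T),\tag{2}$$
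*and*
$$a_i(e)\Big(\frac{d_i}{e+d_i}\Big)^2\le\chi^2a_i(T)\quad\text{for }i\notin W,\qquad\text{where }\chi=2^\nu\max\Big\{\frac\tau e,\Big(\frac eT\Big)^\nu\Big\}.\tag{3}$$

**Proof.** For $t>\tau$ the sets $\{\omega\mid\sum_ia_i(t,\omega)\ge N\}$ are nonempty, compact and nested. Take $\omega_0$ in their intersection. This gives (2), and letting $t\downarrow\tau$ gives
$$\sum_i\big(a_i(T)-a_i(\tau)\big)\le\eta N,\tag{4}$$
where every term is nonnegative.

Let $W=\{i\mid\tau<d_i<T\}$. For $i\in W$ we have $a_i(T)\ge4^{-\nu}$ and
$$\frac{a_i(\tau)}{a_i(T)}=\Big(\frac{\tau(T+d_i)}{T(\tau+d_i)}\Big)^{2\nu}\le\Big(\frac{T+\tau}{2T}\Big)^{2\nu}\le\frac12 .$$
Each such index contributes at least $4^{-\nu}/2$ to (4). Thus $|W|\le2\cdot4^\nu\eta N=4^{-\nu}N/12$.

If $d_i\le\tau$, the left side of (3) is at most $(\tau/e)^2$, and $a_i(T)\ge4^{-\nu}$. If $d_i\ge T$, it is at most $(e/d_i)^{2\nu}$, and $a_i(T)\ge(T/(2d_i))^{2\nu}$. In both cases (3) follows. □

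We use this structure to build a scalar function that never exceeds $\Lambda$ but comes close to it at $\omega_0$. The construction does not require knowledge of $\omega_0$ or $W$.

Call $(l,w)$ a *bracket* if $l\le\Lambda<l+w$. Given a bracket, put
$$\mu=l+2w,\qquad e=\mu-\Lambda\in(w,2w],\qquad G(\omega)=w\big(\mu I-\Phi(\omega)\big)^{-1}.$$
The eigenvalues of $G$ are $g_i=w/(e+d_i)\in(0,1)$. For weights $\pi_i(\omega)\in[0,1]$, not all zero, define
$$\rho(\omega)=\mu-w\,\frac{\sum_i\pi_ig_i^{2\nu}}{\sum_i\pi_ig_i^{2\nu+1}}=\frac{\sum_i\pi_ig_i^{2\nu+1}\lambda_i}{\sum_i\pi_ig_i^{2\nu+1}}.\tag{5}$$
This is a mean of the $\lambda_i$, so $\rho(\omega)\le\lambda_1(\omega)\le\Lambda$.

The powers of $g_i$ suppress the eigenvalues far below $\Lambda$. The weights must suppress those indexed by $W$. We give two rules for choosing them. Each depends on a number $\delta>0$ and an integer $r$ with $0\le2r<m$.

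*Deterministic rule.* Give each pair $\{i,k\}$ of distinct indices the positive weight
$$b_{ik}=g_i^{2\nu}g_k^{2\nu}\big((g_i-g_k)^2+\delta^2\big).$$
An *$r$-matching* is a set of $r$ disjoint pairs, and its weight is the product of their weights. Let $Z_r$ be the total weight of all $r$-matchings. Let $\pi_i$ be the fraction of $Z_r$ carried by those that leave $i$ unmatched.

*Randomized rule.* Let $V$ be an $m\times r$ matrix of independent standard complex Gaussian entries, the same for all $\omega$. Put
$$F=\begin{bmatrix}G^\nu V&G^{\nu+1}V\end{bmatrix},\qquad\Pi=\big(I+4^\nu\delta^{-2}FF^*\big)^{-1}.$$
Let the $\pi_i$ be the diagonal entries of $\Pi$ in an orthonormal eigenbasis of $\Phi$. Then $\sum_i\pi_ig_i^\alpha=\operatorname{tr}\Pi G^\alpha$. Note that $0\prec\Pi\preceq I$ and that $I-\Pi$ has rank at most $2r$.

Under either rule,
$$\sum_i(1-\pi_i)\le2r.\tag{6}$$

**Theorem 2.2.** *In the setting of Theorem 2.1, suppose that*
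$$\lfloor4^{-\nu}N/6\rfloor\le r\le N/5.\tag{7}$$
*Under the deterministic rule, for every bracket with $\tau<e\le T$ and every $\delta>0$,*
$$\min\{e,\ \Lambda-\rho(\omega_0)\}\le12\,e\,(\chi+\delta).\tag{8}$$
*Under the randomized rule, with probability at least $1/2$, (8) holds for all these brackets and all $\delta>0$ simultaneously.*

**Proof.** We work at $\omega_0$. Write $x_i=e/(e+d_i)$, $a_i=a_i(e)=x_i^{2\nu}$ and $\hat g=w/e\in[1/2,1)$, so that $g_i=\hat gx_i$. Put
$$S=\sum_ia_i,\qquad Y=\sum_{i\notin W}a_i(1-x_i)^2,\qquad Q=\sum_i\pi_ia_i(1-x_i)^2 .$$
Theorem 2.1 and (7) give
$$2|W|\le r\le S/5,\qquad S\le\Psi(T),\qquad Y\le\chi^2\Psi(T).$$
We will prove that
$$Q\le16\,\Psi(T)(\chi^2+\delta^2).\tag{9}$$

Let us first deduce (8). By (2), (6) and (7), $\sum_i\pi_ia_i\ge3N/5\ge\Psi(T)/2$. Let $\bar x$ be the mean of the $x_i$ with weights $\pi_ia_i$. By the Cauchy–Schwarz inequality and (9),
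$$1-\bar x\le\Big(Q\Big/\sum_i\pi_ia_i\Big)^{1/2}\le6(\chi+\delta).$$
From (5), $\Lambda-\rho(\omega_0)=e(1-\bar x)/\bar x$. If $\bar x\ge1/2$, this is at most $2e(1-\bar x)$. If $\bar x<1/2$, then $e\le2e(1-\bar x)$. This gives (8).

*Proof of (9) for the deterministic rule.* A common factor in the $b_{ik}$ does not affect the $\pi_i$. We may therefore take
$$b_{ik}=a_ia_k\big((x_i-x_k)^2+\hat\delta^2\big),\qquad\hat\delta=\delta/\hat g\le2\delta .$$
For an index set $U$, let $b(U)$ be the sum of $b_{ik}$ over the pairs in $U$. Apply the identity
$$\sum_{i<k}a_ia_k(z_i-z_k)^2=\sum_i a_i\sum_i a_iz_i^2-\Big(\sum_i a_iz_i\Big)^2$$
on the complement $W^c$, with $z_i=1-x_i$. It gives $b(W^c)\le SY+S^2\hat\delta^2/2$.

Draw an $r$-matching with probability proportional to its weight, and let $U$ be its set of unmatched indices. Counting $(r+1)$-matchings with one distinguished pair gives
$$(r+1)Z_{r+1}=Z_r\,\mathbf E\,b(U).$$
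Every $(r+1)$-matching has at least $r+1-|W|\ge(r+1)/2$ pairs inside $W^c$. Distinguishing only these pairs gives $\frac12(r+1)Z_{r+1}\le Z_r\,b(W^c)$. Hence
$$\mathbf E\,b(U)\le2SY+S^2\hat\delta^2.\tag{10}$$

For every $r$-matching, $\sum_{k\in U\setminus W}a_k\ge S-2r-|W|\ge S/2$. Multiply the inequality
$$(1-x_i)^2\le2(x_i-x_k)^2+2(1-x_k)^2$$
by $a_ia_k$, and sum over $i\in U\cap W$ and $k\in U\setminus W$. We obtain
$$\frac S2\sum_{i\in U\cap W}a_i(1-x_i)^2\le2b(U)+2|W|Y .$$
Now $Q=\mathbf E\sum_{i\in U}a_i(1-x_i)^2$ and $|W|\le S/10$. So (10) yields
$$Q\le Y+\frac4S\big(2SY+S^2\hat\delta^2+|W|Y\big)\le10Y+16S\delta^2,$$
which implies (9).

*Proof of (9) for the randomized rule.* If $W$ is empty, then $Q\le Y$ and we are done. Suppose $k=|W|\ge1$. We use an orthonormal eigenbasis of $\Phi(\omega_0)$, in which $V$ is still standard Gaussian.

Let $V_W$ consist of the rows of $V$ indexed by $W$. Almost surely it has rank $k$. Let $X$ be the $r\times m$ matrix whose columns indexed by $W$ form the pseudoinverse of $V_W$, and whose other columns vanish. The rows of $I-VX$ indexed by $W$ are zero. For $i\notin W$, row $i$ has squared norm $\xi_i=1+\|V_iX\|^2$, where $V_i$ is row $i$ of $V$.

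Let $\Delta=G^\nu(\hat gI-G)$. It is diagonal, with $\Delta_{ii}^2=\hat g^{2q}a_i(1-x_i)^2$. Thus $\hat g^{2q}Q=\|\Pi^{1/2}\Delta\|_{\mathrm F}^2$, in the Frobenius norm. Also
$$\Delta=\Delta(I-VX)+F\begin{bmatrix}\hat gX\\-X\end{bmatrix},\qquad F^*\Pi F\preceq4^{-\nu}\delta^2I .$$
Since $\Pi\preceq I$, it follows that
$$\hat g^{2q}Q\le2\sum_{i\notin W}\Delta_{ii}^2\xi_i+4\cdot4^{-\nu}\delta^2\|X\|_{\mathrm F}^2 .$$
Using (3) and $\hat g^{2q}\ge4^{-q}$, we get $Q\le(\chi^2+\delta^2)\,\Xi$, where
$$\Xi=2\sum_{i\notin W}a_i(T)\xi_i+16\|X\|_{\mathrm F}^2 .$$
The random variable $\Xi$ depends on neither the bracket nor $\delta$.

We have $\|X\|_{\mathrm F}^2=\operatorname{tr}(V_WV_W^*)^{-1}$. Each diagonal entry of this inverse is the reciprocal of the squared distance from one row of $V_W$ to the span of the others. That squared distance has the gamma distribution with shape $r-k+1$, so its reciprocal has mean $1/(r-k)$. Therefore $\mathbf E\|X\|_{\mathrm F}^2=k/(r-k)\le1$. By independence of the rows, $\mathbf E\,\xi_i\le2$.

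Since $\Psi(T)\ge N\ge48k$, we find $\mathbf E\,\Xi\le4\Psi(T)+16\le5\Psi(T)$. By Markov's inequality, $\Xi\le10\Psi(T)$ with probability at least $1/2$, and then (9) holds. □

The minorant is useful because its degree does not grow with $m$ or $r$.

**Theorem 2.3.** *The function $\rho$ is rational and bounded on $\mathbf R$.*

*(a) Under the deterministic rule its degree is at most $4qn$. Given $|\det(\mathrm j\omega I-A)|$ and the singular values of $H(\mathrm j\omega)$ at $4qn+1$ fixed, distinct real frequencies, its coefficients can be found in $O(n^2+nm^3\log m)$ operations.*

*(b) Under the randomized rule its degree is at most $16qn$, and its coefficients can be found in $O(n^3)$ operations.*

**Proof.** By (5), $0\le\rho\le\Lambda$. As a function of $\omega$, $\Phi$ has a complex realization of order $2n$ whose state matrix has characteristic polynomial $|\det(\mathrm j\omega I-A)|^2$.

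(a) By Schur's determinant formula,
$$P(z,\omega)=|\det(\mathrm j\omega I-A)|^2\det(zI-\Phi(\omega))$$
is a polynomial of degree at most $2n$ in $\omega$. We have $\prod_i(1+zg_i)=P(\mu+zw,\omega)/P(\mu,\omega)$. So each elementary symmetric function of the $g_i$ is a polynomial in $\omega$ of degree at most $2n$, divided by $P(\mu,\omega)$.

For $\alpha=2\nu$ and $\alpha=2\nu+1$, let $J_\alpha=Z_r\sum_i\pi_ig_i^\alpha$. This is a symmetric polynomial in the $g_i$, of degree at most $2q$ in each variable. It is therefore a polynomial of total degree at most $2q$ in the elementary symmetric functions. Hence $P(\mu,\omega)^{2q}J_\alpha$ is a polynomial in $\omega$ of degree at most $4qn$. Since $\rho=\mu-wJ_{2\nu}/J_{2\nu+1}$, the degree bound follows.

We find these two polynomials by interpolation. By the product rule, $J_\alpha$ is the coefficient of $t$ in
$$\frac1{r!}\Big(\frac{\delta^2}2\partial_1^2+\partial_1\partial_3-\partial_2^2\Big)^r\prod_i\Big(1+tg_i^\alpha+g_i^{2\nu}(z_1+g_iz_2+g_i^2z_3)\Big)\bigg|_{z=0},$$
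where $\partial_k=\partial/\partial z_k$. Expanding the product modulo $t^2$, in a balanced tree with fast Fourier multiplication, takes $O(m^3\log m)$ operations per frequency.

(b) The usual state-space formulas for products and inverses give realizations of $G$, $F$, $\Pi$ and $\Pi G^\alpha$ of orders at most $2n$, $2qn$, $4qn$ and $8qn$, in $O(n^3)$ operations. Each of the two traces $\operatorname{tr}\Pi G^\alpha$ thus has degree at most $8qn$.

The trace of a transfer matrix with realization $(\hat A,\hat B,\hat C,\hat D)$ of order $\hat n$ is determined by $\operatorname{tr}\hat D$, the characteristic polynomial of $\hat A$, and the numbers $\operatorname{tr}\hat A^i\hat B\hat C$ for $0\le i<\hat n$. The Frobenius form of $\hat A$ and a similarity transformation to it can be computed in $O(\hat n^3)$ operations [16]. In this form $\hat A$ has at most $2\hat n$ nonzero entries, so each successive product $\hat A^i\hat B\hat C$ costs $O(\hat n^2)$. □

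Either method also yields the rational functions $\operatorname{tr}\Phi$ and $\operatorname{tr}G^{2\nu}$, within the same bounds.

## 3. An algorithm of order $q$ for computing $\|H\|_\infty$

The algorithm uses two kinds of eigenvalue problem. The first maximizes a bounded real rational function of degree $O(n)$. The maximum is attained at infinity or at a real zero of the derivative. These zeros are eigenvalues of a companion matrix of order $O(n)$.

The second compares $\Lambda$ with a given number. It rests on the following result of [5], in the form given in [4].

**Theorem 3.1.** *Let $\gamma>\sigma_1(D)$ and $\omega\in\mathbf R$. The number $\gamma$ is a singular value of $H(\mathrm j\omega)$ exactly when $\mathrm j\omega$ is an eigenvalue of*
$$M_\gamma=\begin{bmatrix}A&0\\0&-A^{\mathrm T}\end{bmatrix}+\begin{bmatrix}B&0\\0&-C^{\mathrm T}\end{bmatrix}\begin{bmatrix}-D&\gamma I\\\gamma I&-D^{\mathrm T}\end{bmatrix}^{-1}\begin{bmatrix}C&0\\0&B^{\mathrm T}\end{bmatrix}.$$

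By continuity, $\Lambda<\gamma^2$ holds for $\gamma>0$ exactly when $\gamma>\sigma_1(D)$ and $M_\gamma$ has no imaginary eigenvalue. We call this a *test*. To *bisect* a bracket, we halve $w$ and then replace $l$ by $l+w$ if a test shows that $\Lambda\ge l+w$.

In the algorithm below, $G$ and $\rho$ are always formed from the current bracket.

> $w\leftarrow\max_\omega\operatorname{tr}\Phi(\omega)$; $\ l\leftarrow w/m$;
> bisect $\lceil\log m\rceil$ times;
> **repeat** {
> &emsp; $\bar w\leftarrow w$; $\ r\leftarrow\lfloor\frac16\max_\omega\operatorname{tr}G(\omega)^{2\nu}\rfloor$;
> &emsp; under the randomized rule, draw a new $V$;
> &emsp; bisect;
> &emsp; **repeat** {
> &emsp;&emsp; $\theta\leftarrow(w/\bar w)^\nu$; $\ \delta\leftarrow\theta/128$;
> &emsp;&emsp; $l\leftarrow\max\{l,\ \max_\omega\rho(\omega)\}$;
> &emsp;&emsp; $u\leftarrow$ the least integer $u\ge0$ with $\Lambda<l+2^u\theta w$;
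> &emsp;&emsp; $w\leftarrow2^u\theta w$
> &emsp; } **until** $\{u>0\}$
> }

We call one pass of the inner loop an *iteration* and one pass of the outer loop a *run*. To find $u$, we test $u=0$ and, if that fails, use binary search on $1\le u\le\log(1/\theta)$. An iteration with $u=0$ produces the width
$$\frac{w_{\rm new}}{\bar w}=\Big(\frac w{\bar w}\Big)^q.\tag{11}$$
Any other iteration ends the run.

Since $\operatorname{tr}G^{2\nu}<m$, we always have $r<m/6$, so the weights are defined. For $m\le6$ we have $r=0$, and both rules reduce to $\pi_i=1$.

Given a tolerance $\varepsilon$, we stop as soon as $w\le\varepsilon l$ and return $\gamma=\sqrt l$.

## 4. Proof of global convergence

The results of this section hold under both rules and for every choice of the matrices $V$.

**Theorem 4.1.** *After each bisection and each iteration, $(l,w)$ is a bracket. The number $l$ never decreases and $w$ never increases. At the start of the $h$-th iteration of a run,*
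$$w=2^{-q^{h-1}}\bar w,\qquad\bar w\le l.\tag{12}$$
*A run with $h$ iterations uses $O(h+1)$ tests and scalar maximizations.*

**Proof.** We have $0<\Lambda\le\max_\omega\operatorname{tr}\Phi\le m\Lambda$. So the initial pair is a bracket, and $w\le l$ after the initial bisections. Bisection preserves brackets. So does the update of $l$, because $\rho\le\Lambda$.

The first iteration of a run starts with $w=\bar w/2$, and (11) then gives (12). In the $h$-th iteration, $\log(1/\theta)=\nu q^{h-1}$ is an integer. It is an admissible value of $u$, since $\Lambda<l+w$. Hence $u\le\log(1/\theta)$, the width does not increase, and the new pair is a bracket.

The start of a run uses one maximization and one test, and so does each iteration. Only the last iteration needs a binary search, which takes at most $\lceil h\log q\rceil$ further tests. □

Since $q^{h-1}\ge h$, (12) shows that $w\le2^{-i}l$ at the start of the $i$-th iteration overall. This proves:

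**Theorem 4.2.** *The algorithm stops after at most $\log(1/\varepsilon)$ iterations, and its output satisfies $\gamma\le\|H\|_\infty<(1+\varepsilon)\gamma$.*

## 5. Proof of convergence of order $q$

We now bound the number of runs. Put
$$c_q=\frac{2q+12}{\log(1+\eta)} .$$

**Theorem 5.1.** *Let the algorithm continue without a stopping criterion. Under the deterministic rule there are at most $1+c_q\log m$ runs. Under the randomized rule the expected number of runs is at most $2(1+c_q\log m)$. In particular, (11) holds at all but finitely many iterations, almost surely in the randomized case.*

**Proof.** Let $K=2^{q+5}$. Call a run *good* if it never ends, or if it ends with width at most $K\tau(K\bar w)$. We first show that every run is good under the deterministic rule. Under the randomized rule, we show that a run is good with probability at least $1/2$, given all earlier runs.

Put $T=K\bar w$, $\tau=\tau(T)$ and $N=N(T)$. If $\tau\ge\bar w$ the run is certainly good, so assume $\tau<\bar w$. Then $3\tau\le T$.

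Let $\bar e\in(\bar w,2\bar w]$ be the value of $e$ when $r$ is chosen. Since $\tau<\bar e\le T$, we have $N\le\Psi(\bar e)\le(1+\eta)N$. Therefore
$$\max_\omega\operatorname{tr}G^{2\nu}=(\bar w/\bar e)^{2\nu}\,\Psi(\bar e)\in\big[4^{-\nu}N,\ (1+\eta)N\big],$$
and $r$ satisfies (7). Both $T$ and $r$ are fixed before $V$ is drawn, so Theorem 2.2 applies. It remains to show that the run is good whenever the conclusion of that theorem holds.

Suppose instead that its last iteration takes $(l,w)$ to $(l',w')$ with $w'>K\tau$. In this iteration
$$\tau<w'\le w<e\le2w\le T,$$
so (8) is available. Since $u\ge1$ and $u$ is minimal,
$$\theta w\le w'/2\le\Lambda-l'.$$
We have $\tau<w'/K$ and
$$e(e/T)^\nu\le2(2/K)^\nu\theta w\le2w'/K .$$
Hence $e\chi\le2^qw'/K=w'/32$. Also $e\delta\le2w\theta/128\le w'/128$. Finally, $\Lambda-l'<w<e$ and $l'\ge\rho(\omega_0)$. So (8) gives
$$\frac{w'}2\le\Lambda-l'\le12\Big(\frac1{32}+\frac1{128}\Big)w'=\frac{15}{32}\,w',$$
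a contradiction.

Next we count the good runs that end. Take any $k\ge1$ of them, in order, with initial widths $w_1,\dots,w_k$. Let $w_{k+1}$ be the final width of the last one, and put $w_{i+1}=w_i/2$ for $i>k$. Then $w_{i+1}\le w_i/2$ for all $i$, and $w_{i+1}\le K\tau(Kw_i)$ for $i\le k$.

Let $\kappa=2q+12$, so that $2^{\kappa-1}=2K^2$. For $i\le k$,
$$Kw_{i+\kappa}\le\frac{w_{i+1}}{2K}<\tau(Kw_i).$$
By the definition of $\tau$, this means
$$\Psi(Kw_{i+\kappa})<\frac{\Psi(Kw_i)}{1+\eta}.$$
Apply this for $i=1,\,1+\kappa,\,1+2\kappa,\dots$ up to $k$. Since $1\le\Psi\le m$, we get $(1+\eta)^{k/\kappa}\le m$, that is, $k\le c_q\log m$.

At most one run fails to end, so there are at most $1+c_q\log m$ good runs. This settles the deterministic case. In the randomized case, the probability that the $i$-th run takes place is at most twice the probability that it takes place and is good. Summing over $i$ completes the proof. □

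**Corollary 5.2.** *The number of iterations before stopping, and the total number of tests and scalar maximizations, are*
$$O\big(\log m\,\log\log(1/\varepsilon)\big),$$
*surely under the deterministic rule and in expectation under the randomized rule. For $p\le n$, the expected cost of the randomized algorithm is $O(n^3\log m\,\log\log(1/\varepsilon))$.*

**Proof.** An iteration starts only if $w>\varepsilon l$. By (12), a run then has at most $1+\log\log(1/\varepsilon)/\log q$ iterations. Combine this with Theorems 4.1, 5.1 and 2.3. □

No such bound holds for the level-set iterations of [4,7,8], even when $n=4$. Those iterations choose one trial frequency in each interval where $\sigma_1>\gamma$. They then replace $\gamma$ by the largest value of $\sigma_1$ at the trial frequencies.

**Theorem 5.3.** *For each integer $k\ge1$ there are a stable single-input single-output system with four states and a starting level $\gamma_0>\|H\|_\infty/\sqrt2$ with the following property. Whether the trial frequencies are midpoints, geometric means, or maximizers of cubic Hermite interpolants, the relative error after $k$ iterations exceeds $144^{-k}/6$.*

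**Proof.** Let $\beta=2\cdot12^k$ and
$$H(s)=\frac{\beta z}{z^2+\beta z+1},\qquad z=\beta(s+1/s).$$
The denominator vanishes at two negative values of $z$, so $H$ is stable and of order four. With $v=\beta(\omega-1/\omega)$,
$$|H(\mathrm j\omega)|^{-2}=1+(v-1/v)^2/\beta^2,$$
so $\|H\|_\infty=1$.

For $1<y\le\beta$, define $\gamma(y)>0$ by $\gamma(y)^{-2}=1+(y-1/y)^2/\beta^2$. The set where $|H|>\gamma(y)$ is $\{1/y<|v|<y\}$. It consists of four intervals, each contained in $\pm(0.6,1)$ or $\pm(1,1.7)$. On them, $\beta<dv/d\omega<4\beta$.

All three choices lie in the middle third of each interval. For the geometric mean this holds because the endpoints differ by a factor less than two. The cubic interpolant, rescaled to $[0,1]$, has derivative $\alpha_0(1-t)(1-3t)+\alpha_1t(2-3t)$ with $\alpha_0,\alpha_1>0$. This is positive on $[0,1/3]$ and negative on $[2/3,1]$.

Every trial frequency therefore has $|v|\ge1/y+(y-1/y)/12\ge y/12$. If $y\ge24$, the next level is $\gamma(y')$ with $y/12\le y'<y$. Start from $\gamma_0=\gamma(\beta)>1/\sqrt2$. After $k$ iterations we still have $y\ge2$, so $\gamma^{-2}-1\ge\frac9{16}144^{-k}$. As $\gamma^{-1}+1<3$, it follows that $\gamma^{-1}-1>144^{-k}/6$. □

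## 6. Conclusion

Independence of the data, which bisection enjoys, can be combined with convergence of any fixed order. In our algorithm the restarts are paid for by drops in the multiplicity of the peak singular value as the resolution is refined. Because the weights in (5) discard a minority of the singular values, only drops by a constant factor matter, and there are $O(\log m)$ of these.

We do not know whether the product in (1) can be replaced by a sum. The constant $c_q$ is large and has not been optimized, so at ordinary precision Theorem 4.2 gives the smaller bound. We have not studied rounding errors, and we make no claim about practical speed. A floating-point implementation would probably need to avoid polynomial coefficients.

## References

[1] J. Abbott, Quadratic interval refinement for real roots, arXiv:1203.1227 (2012).

[2] M.N. Belur and C. Praagman, An efficient algorithm for computing the $H_\infty$ norm, *IEEE Trans. Automat. Control* **56** (2011) 1656–1660.

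[3] P. Benner and T. Mitchell, Faster and more accurate computation of the $\mathcal H_\infty$ norm via optimization, *SIAM J. Sci. Comput.* **40** (2018) A3609–A3635.

[4] S. Boyd and V. Balakrishnan, A regularity result for the singular values of a transfer matrix and a quadratically convergent algorithm for computing its $\mathbf L_\infty$-norm, *Systems Control Lett.* **15** (1990) 1–7.

[5] S. Boyd, V. Balakrishnan and P. Kabamba, A bisection method for computing the $\mathbf H_\infty$ norm of a transfer matrix and related problems, *Math. Control Signals Systems* **2** (1989) 207–219.

[6] R.S. Boyer and J S. Moore, MJRTY: a fast majority vote algorithm, in: *Automated Reasoning: Essays in Honor of Woody Bledsoe* (Kluwer, Dordrecht, 1991) 105–117.

[7] N.A. Bruinsma and M. Steinbuch, A fast algorithm to compute the $H_\infty$-norm of a transfer function matrix, *Systems Control Lett.* **14** (1990) 287–293.

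[8] Y. Genin, P. Van Dooren and V. Vermaut, Convergence of the calculation of $\mathcal H_\infty$-norms and related questions, in: *Proc. MTNS-98* (Padova, 1998) 629–632.

[9] N. Halko, P.G. Martinsson and J.A. Tropp, Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions, *SIAM Rev.* **53** (2011) 217–288.

[10] M. Kanno and M.C. Smith, Validated numerical computation of the $L_\infty$-norm for linear dynamical systems, *J. Symbolic Comput.* **41** (2006) 697–707.

[11] A. Louis and S.S. Vempala, Accelerated Newton iteration: roots of black box polynomials and matrix eigenvalues, arXiv:1511.03186 (2015).

[12] T. Mitchell and M.L. Overton, On properties of univariate max functions at local maximizers, arXiv:2108.07754 (2021).

[13] A. Quadrat, F. Rouillier and G. Younes, Exact decisions and certified values in $L_\infty$-norm computation from state-space representations, arXiv:2611.15258 (2026).

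[14] J. Renegar, On the worst-case arithmetic complexity of approximating zeros of polynomials, *J. Complexity* **3** (1987) 90–113.

[15] M. Sagraloff and K. Mehlhorn, Computing real roots of real polynomials, *J. Symbolic Comput.* **73** (2016) 46–86.

[16] A. Storjohann, Deterministic computation of the Frobenius form, in: *Proc. 42nd IEEE Symp. Foundations of Computer Science* (2001) 368–377.
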